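# A Short Proof of the Asymptotic Normality of Nonlinear Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Definition of the estimator
3 Asymptotic linearity, consistency, and normality
4 Conclusion
A Proofs of lemmas
References

## 1 Introduction

The least trimmed squares estimator (LTS) of Rousseeuw (1984) fits a regression model to the fraction $\lambda$ of the observations that can be fitted best. This makes it resistant to outliers. It also makes it hard to analyze, because the set of retained observations changes with the parameter, and so does the threshold that separates them from the rest.

Čížek (2001) studied the estimator in nonlinear regression (NLTS). His main result, Theorem 4, gives an asymptotic representation and asymptotic normality. It assumes independent identically distributed data, errors independent of the regressors, a smooth regression function, a compact parameter space, and orthogonality, identification, and nondegeneracy conditions. The proof rests on ten lemmas and six corollaries, most of them about order statistics of residuals.

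There are several related results. The location model goes back to Butler (1982), and strong consistency in nonlinear models to Chen, Stromberg, and Zhou (1997). Víšek (2006) treats linear regression in a series of three articles. Čížek (2006, 2008) covers dependent data and general trimmed estimators, neither of which is considered here. Zuo (2023) gives a short empirical-process argument for the linear model. However, the Hessian used there has no term involving the error density, so its limit has $\lambda$ in place of the constant $C_\lambda$ below and differs from the one in Čížek's theorem.

The goal of this paper is to prove that theorem, under a subset of its assumptions, using only the ordinary law of large numbers, the central limit theorem, and elementary inequalities. The proof needs no uniform law of large numbers, entropy bound, or stochastic equicontinuity theorem. It also needs no preliminary rate of convergence for the estimator or for the threshold. One algebraic identity splits the trimmed score into a smooth part and a count of the observations that cross the threshold, and one variance bound controls this count at all scales at once. The rate and the limit law then follow from the same linear equation.

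Several ingredients are classical. Closest in outline is the work of Cator and Lopuhaä (2012) on the minimum covariance determinant estimator. They treat the trimming radius as an extra parameter and the number of retained points as an extra equation, and then apply empirical process theory. I borrow the first half of this plan. Measuring remainders against "distance plus $n^{-1/2}$" and summing Chebyshev bounds over geometric scales is due to Huber (1967). Monotone bracketing of residual indicators is familiar from Bickel (1975); see Berenguer-Rico, Johansen, and Nielsen (2019) for a recent theory of such sums. The consistency proof combines the covering argument of Wald (1949) with the easy half of the variational formula of Rockafellar and Uryasev (2000). What I add is the short route through these ideas, together with Lemma 3, which explains why the theorem holds without an explicit symmetry assumption.

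I first define the estimator (Section 2) and list the assumptions (Section 3.2). Then I derive asymptotic linearity, consistency, and asymptotic normality (Sections 3.3–3.5). The four lemmas are proved in the appendix.

## 2 Definition of the estimator

Consider the model
$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $h$ is known and $\beta^0\in B\subset\mathbb R^p$. Let $r_i(\beta)=y_i-h(x_i,\beta)$, and let $r^2_{[1]}(\beta)\le\dots\le r^2_{[n]}(\beta)$ be the ordered squared residuals. Fix $\lambda\in(\frac12,1]$ and put $h_n=[\lambda n]$. The NLTS estimator $\hat\beta_n$ is any measurable minimizer over $B$ of
$$J_n(\beta)=\frac1n\sum_{i=1}^{h_n}r_{[i]}^2(\beta).$$

## 3 Asymptotic linearity, consistency, and normality

### 3.1 Alternative definition, notation

Sample means are written $\mathbb P_n[X]=n^{-1}\sum_{i\le n}X_i$, and the index $i$ is dropped where possible. Let $w_i(\beta)=1$ for the $h_n$ observations with the smallest $|r_i(\beta)|$, ties being broken by index, and let $w_i(\beta)=0$ otherwise. Let $s_n(\beta)$ be the $h_n$th smallest $|r_i(\beta)|$. Then
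$$J_n(\beta)=\mathbb P_n[w(\beta)r^2(\beta)]=\min\Big\{\mathbb P_n[w\,r^2(\beta)]:\ w\in\{0,1\}^n,\ \textstyle\sum_i w_i=h_n\Big\}.\tag{1}$$

The distribution functions of $\varepsilon$, $\varepsilon^2$, and $r^2(\beta)$ are $F$, $G$, and $G_\beta$, and $f$ is the density of $F$. The gradient and Hessian of $h$ in $\beta$ are $h'$ and $h''$. Put
$$q=\sqrt{G^{-1}(\lambda)},\qquad v_i=I(\varepsilon_i^2\le q^2),\qquad z_i=h'(x_i,\beta^0),$$
$$Q_h=\mathsf E\,zz^T,\qquad C_\lambda=\lambda-q\{f(q)+f(-q)\}.$$
For $\lambda=1$, which is nonlinear least squares, the conventions are $G_\beta^{-1}(1)=q=\infty$ and $C_1=1$. Norms are Euclidean or operator norms. For random $\delta_n>0$, the symbol $o_p(\delta_n)$ means $\delta_n\cdot o_p(1)$.

### 3.2 Assumptions

The labels are those of Čížek (2001). Each condition below is a part or an immediate consequence of the conditions with the same label there. His remaining conditions, including the additional requirements of his group NN, are not needed.

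**Assumptions D.**

**D1** The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, $x_i$ is independent of $\varepsilon_i$, and $\mathsf E\,\varepsilon^2<\infty$.

**D2** $\mathsf E\big[\varepsilon_1I\big(\varepsilon_1^2\le r^2_{[h_n]}(\beta^0)\big)\big]=0$ for all sufficiently large $n$.

**D3** $F$ has a density $f\le M_f$, which is positive and differentiable on the support of $F$.

***Remark* 1** *Of D3, the proofs use boundedness of $f$ and its continuity at $\pm q$. A density that is differentiable at every point of its closed support and zero elsewhere is continuous everywhere. Jumps at the end points of an interval support may also be allowed; see Remark 4.*

**Assumptions H.** Let $U\subset B$ be a closed ball centered at $\beta^0$, with radius in $(0,1]$.

**H1–H2** For almost every $x$, the function $h(x,\cdot)$ is continuous on $B$ and twice continuously differentiable on $U$.

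**H3** $\max_{i\le n}\sup_{\beta\in U}\|h'(x_i,\beta)\|=O_p(n^{1/4})$ and $\max_{i\le n}\sup_{\beta\in U}\|h''(x_i,\beta)\|=O_p(n^{1/2})$.

**H4** $Q_h$ is nonsingular.

***Remark* 2** *This spells out two conventions used in Čížek's proofs: $\beta^0$ is interior to $B$, and the uniformity in H3 refers to the supremum over $\beta$.*

**Assumptions NC.**

**NC1** $B$ is compact.

**NC4** The function $J(\beta)=\mathsf E\big[r^2(\beta)I(r^2(\beta)\le G_\beta^{-1}(\lambda))\big]$ satisfies $J(\beta)>J(\beta^0)$ for all $\beta\ne\beta^0$.

**NC5** If $\lambda<1$, the density of $\varepsilon^2$ is bounded away from zero in a neighborhood of $q^2$.

### 3.3 Asymptotic linearity

#### 3.3.1 Normal equations

For $\beta\in U$, define the trimmed score
$$\Psi_n(\beta)=\mathbb P_n\big[w(\beta)\,r(\beta)\,h'(x,\beta)\big].$$
Freeze the weights at $\hat w=w(\hat\beta_n)$, as in the concentration step of Rousseeuw and Van Driessen (2006). By (1), for every $\beta\in B$,
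$$\mathbb P_n[\hat w\,r^2(\beta)]\ge J_n(\beta)\ge J_n(\hat\beta_n)=\mathbb P_n[\hat w\,r^2(\hat\beta_n)].$$
Thus $\hat\beta_n$ minimizes the left side, which is differentiable on $U$. Consequently,
$$\Psi_n(\hat\beta_n)=0\quad\text{whenever $\hat\beta_n$ is interior to }U.\tag{2}$$

#### 3.3.2 Linearity of the trimmed score

The following expansion holds along any consistent sequence, whatever its rate and however it depends on the data.

**Theorem 1** *Let Assumptions D, H, and NC5 hold, and let $\beta_n$ be random vectors in $B$ converging to $\beta^0$ in probability. Then*
$$\Psi_n(\beta_n)=\mathbb P_n[v\varepsilon z]-C_\lambda Q_h(\beta_n-\beta^0)+o_p\big(\|\beta_n-\beta^0\|+n^{-1/2}\big).$$

The proof is given in Section 3.3.4, after four lemmas.

#### 3.3.3 Auxiliary lemmas

Throughout this section, Assumptions D, H, and NC5 hold. All derivatives are controlled by the single envelope
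$$W_i=1+\sup_{\beta\in U}\|h'(x_i,\beta)\|+\sup_{\beta\in U}\|h''(x_i,\beta)\|^{1/2}.$$

**Lemma 1** $\mathsf E\,W^3<\infty$.

**Lemma 2** *Let $\lambda<1$, $k_n/n\to\lambda$, and $\beta_n\to\beta^0$ in probability. Then the $k_n$th smallest $|r_i(\beta_n)|$ converges to $q$ in probability.*

**Lemma 3** *We have $\mathsf E[v\varepsilon]=0$. If $\lambda<1$, then also $f(q)=f(-q)>0$.*

The last lemma counts the errors that cross a slightly displaced threshold.

**Lemma 4** *Let $f$ be continuous at $c$. Let $a=a(x)\in\mathbb R$ and $\ell=\ell(x)\in\mathbb R^{p+1}$ satisfy $|a|\le W$ and $\|\ell\|\le W$. Let $\delta_n\ge n^{-1/2}$ be random integer powers of $2$ tending to zero in probability, and let $\theta_n$ be random vectors with $\|\theta_n\|\le\delta_n$. Suppose that, with probability tending to one, the random variables $A_1,\dots,A_n$ satisfy*
$$I\big(\varepsilon_i<c+\ell_i^T\theta_n-\delta_n^2W_i^2\big)\le A_i\le I\big(\varepsilon_i\le c+\ell_i^T\theta_n+\delta_n^2W_i^2\big).$$
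*Then*
$$\mathbb P_n\big[a\{A-I(\varepsilon\le c)\}\big]=f(c)\,\mathsf E[a\ell]^T\theta_n+o_p(\delta_n).$$

*Proofs:* See Appendix A. □

#### 3.3.4 Proof of asymptotic linearity

Suppose first that $\lambda<1$. Write $w_i=w_i(\beta_n)$, $u=\beta_n-\beta^0$, and $t=s_n(\beta_n)-q$. Let $\delta_n$ be the smallest integer power of $2$ that is at least $\|u\|+|t|+n^{-1/2}$. By Lemma 2, $\delta_n\to0$ in probability. We work on the event where $\beta_n\in U$, $s_n(\beta_n)>0$, and no $|\varepsilon_i|$ equals $q$. Its probability tends to one.

*1. Crossings.* Put
$$A_i^+=1-(1-w_i)I(r_i(\beta_n)>0),\qquad A_i^-=(1-w_i)I(r_i(\beta_n)<0),$$
and $D_i^\pm=A_i^\pm-I(\varepsilon_i\le\pm q)$. Then $w_i=A_i^+-A_i^-$, and so
$$w_i-v_i=D_i^+-D_i^-.\tag{3}$$
Observations with $|r_i(\beta_n)|<s_n(\beta_n)$ are retained, and those with $|r_i(\beta_n)|>s_n(\beta_n)$ are trimmed. Hence
$$I(\varepsilon_i<\pm q+e_i^\pm)\le A_i^\pm\le I(\varepsilon_i\le\pm q+e_i^\pm),\qquad e_i^\pm=h(x_i,\beta_n)-h(x_i,\beta^0)\pm t.$$
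Taylor's theorem gives $|e_i^\pm|\le\delta_nW_i$ and $|e_i^\pm-(z_i^Tu\pm t)|\le\delta_n^2W_i^2$. The first bound shows that
$$D_i^\pm\ne0\quad\Longrightarrow\quad|\varepsilon_i\mp q|\le\delta_nW_i.\tag{4}$$
The second allows us to apply Lemma 4 with $c=\pm q$, $\ell=(z,\pm1)$, and $\theta_n=(u,t)$. Taking for $a$ the constant $1$ and the coordinates of $z$, and writing $\mu=\mathsf E z$, we get
$$\mathbb P_n[D^\pm]=f(\pm q)(\mu^Tu\pm t)+o_p(\delta_n),\qquad \mathbb P_n[zD^\pm]=f(\pm q)(Q_hu\pm\mu t)+o_p(\delta_n).\tag{5}$$

*2. The smooth part.* Let $\varphi(\beta)=r(\beta)h'(x,\beta)$, so that $\varphi(\beta^0)=\varepsilon z$. Its derivative $\varphi'=rh''-h'h'^T$ is continuous on $U$. It is bounded there by $(|\varepsilon|+2)W^3$, which is integrable by D1 and Lemma 1. Put $H=\varphi'(\beta^0)$. By independence and Lemma 3, $\mathsf E[vH]=-\lambda Q_h$.

By (3), each observation satisfies the identity
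$$w\varphi(\beta_n)=v\varepsilon z+vHu+qz(D^++D^-)+R,\tag{6}$$
where
$$R=w\{\varphi(\beta_n)-\varphi(\beta^0)-Hu\}+(D^+-D^-)Hu+z\{(\varepsilon-q)D^+-(\varepsilon+q)D^-\}.$$
The mean value inequality and (4) give $\|R\|\le\delta_nY(\delta_n)$, with
$$Y(\eta)=\sup_{\beta\in U,\ \|\beta-\beta^0\|\le\eta}\|\varphi'(\beta)-H\|+(\|H\|+2W^2)\,I\big(\big||\varepsilon|-q\big|\le\eta W\big).$$
The variables $Y(\eta)$ are integrable and decrease to zero almost surely as $\eta\downarrow0$, so $\mathsf EY(\eta)\downarrow0$. For fixed $\eta$, with probability tending to one,
$$\mathbb P_n[Y(\delta_n)]\le\mathbb P_n[Y(\eta)]=\mathsf EY(\eta)+o_p(1).$$
Therefore $\mathbb P_n[R]=o_p(\delta_n)$.

*3. Two linear equations.* Put $\gamma=f(q)+f(-q)$ and $d=f(q)-f(-q)$. Average (3) and (6) over the sample, and use (5) and $\mathbb P_n[vH]=-\lambda Q_h+o_p(1)$. This yields
$$h_n/n-\mathbb P_n[v]=d\,\mu^Tu+\gamma t+o_p(\delta_n),\tag{7}$$
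$$\Psi_n(\beta_n)=\mathbb P_n[v\varepsilon z]-C_\lambda Q_hu+qd\,\mu t+o_p(\delta_n).\tag{8}$$
The left side of (7) is $O_p(n^{-1/2})$, and $\gamma>0$. Thus
$$\delta_n\le2(\|u\|+|t|+n^{-1/2})\le O_p(\|u\|+n^{-1/2})+o_p(\delta_n),$$
which gives $\delta_n=O_p(\|u\|+n^{-1/2})$. Since $d=0$ by Lemma 3, equation (8) is the assertion.

If $\lambda=1$, then $w_i=v_i=1$. Take $t=0$ and omit every term involving $D^\pm$, as well as the second term of $Y$. Step 2 alone then proves the theorem. □

### 3.4 $\sqrt n$ consistency

**Theorem 2** *Under Assumptions D, H, and NC, $\hat\beta_n\to\beta^0$ in probability.*

*Proof:* For $w\in\{0,1\}$ and $s\ge0$, we have $wr^2\ge\min(r^2,s)-(1-w)s$. Hence
$$J_n(\beta)\ge\mathbb P_n[\min(r^2(\beta),s)]-(1-h_n/n)s\qquad\text{for all }\beta\in B,\ s\ge0.\tag{9}$$

Fix $\beta\ne\beta^0$. There is a finite $s$ such that
$$\mathsf E\min(r^2(\beta),s)-(1-\lambda)s>J(\beta^0).$$
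Indeed, for $\lambda<1$ take $s=G_\beta^{-1}(\lambda)$. Since $G_\beta$ is continuous, the left side equals $J(\beta)$, and NC4 applies. For $\lambda=1$, the left side increases to $J(\beta)$ as $s\to\infty$.

By continuity of $h$ and bounded convergence, $\beta$ has a neighborhood $N$ in $B$ such that
$$\mathsf E\inf_{\beta'\in N}\min(r^2(\beta'),s)-(1-\lambda)s>J(\beta^0).$$
By (9) and the law of large numbers, there is $\alpha>0$ such that $\inf_NJ_n>J(\beta^0)+\alpha$ with probability tending to one. For any $\eta>0$, finitely many such neighborhoods cover the compact set $\{\beta\in B:\|\beta-\beta^0\|\ge\eta\}$.

It remains to show that $J_n(\beta^0)\to J(\beta^0)=\mathsf E[v\varepsilon^2]$ in probability. For $\lambda=1$, this is the law of large numbers. For $\lambda<1$, one of the sets $\{i:w_i(\beta^0)=1\}$ and $\{i:v_i=1\}$ contains the other. Therefore
$$\big|J_n(\beta^0)-\mathbb P_n[v\varepsilon^2]\big|\le\big|h_n/n-\mathbb P_n[v]\big|\,\max\{q^2,s_n^2(\beta^0)\},$$
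and the right side is $o_p(1)$ by Lemma 2. □

**Theorem 3** *Under Assumptions D, H, and NC, if $C_\lambda\ne0$, then $\hat\beta_n-\beta^0=O_p(n^{-1/2})$.*

*Proof:* By Theorem 2, equation (2) holds with probability tending to one. Theorem 1 then gives
$$\hat\beta_n-\beta^0=C_\lambda^{-1}Q_h^{-1}\,\mathbb P_n[v\varepsilon z]+o_p\big(\|\hat\beta_n-\beta^0\|+n^{-1/2}\big).\tag{10}$$
The vectors $v_i\varepsilon_iz_i$ are independent and identically distributed. They have mean zero by Lemma 3, and finite covariance matrix $\mathsf E[v\varepsilon^2]\,Q_h$. Hence $\|\hat\beta_n-\beta^0\|\le O_p(n^{-1/2})+o_p(1)\|\hat\beta_n-\beta^0\|$, and the claim follows. □

### 3.5 Asymptotic normality

We now obtain Theorem 4 of Čížek (2001). The arguments of $f$ in $C_\lambda$ are misprinted in his statement; the constant used here is the one in his proof.

**Theorem 4** *Let Assumptions D, H, and NC hold, and let $C_\lambda\neq0$. Then*
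$$\sqrt n(\hat\beta_n-\beta^0)=n^{-1/2}\,C_\lambda^{-1}Q_h^{-1}\sum_{i=1}^n\varepsilon_i\,h'(x_i,\beta^0)\,I\big(\varepsilon_i^2\le G^{-1}(\lambda)\big)+o_p(1),$$
*and $\sqrt n(\hat\beta_n-\beta^0)$ converges in distribution to $N(0,V)$, where*
$$V=C_\lambda^{-2}\,Q_h^{-1}\,\mathsf{var}\big[\varepsilon\,h'(x,\beta^0)\,I(\varepsilon^2\le G^{-1}(\lambda))\big]\,Q_h^{-1}=C_\lambda^{-2}\,\mathsf E[v\varepsilon^2]\,Q_h^{-1}.$$

*Proof:* By Theorem 3, the remainder in (10) is $o_p(n^{-1/2})$. Multiply (10) by $\sqrt n$ and apply the central limit theorem. □

***Remark* 3** *Let $\lambda<1$, let $f$ be continuous at $\pm q$, and weaken D2 to its limiting form $\mathsf E[v\varepsilon]=0$. Then $d=f(q)-f(-q)$ need not vanish, but Theorem 2 and equations (7)–(8) remain valid. Eliminating $t$ and arguing as above gives*
$$\sqrt n(\hat\beta_n-\beta^0)=\Big(C_\lambda Q_h+\frac{qd^2}{\gamma}\mu\mu^T\Big)^{-1}\sqrt n\;\mathbb P_n\Big[v\varepsilon z+\frac{qd}{\gamma}(\lambda-v)\mu\Big]+o_p(1),$$
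*provided that the matrix is nonsingular. The extra terms are present whenever $d\mu\ne0$. So it matters for Theorem 4 that D2 is imposed at finite sample sizes.*

## 4 Conclusion

Under Čížek's assumptions, the asymptotic normality of NLTS reduces to the identity (6) and the crossing count of Lemma 4. No separate theory of residual order statistics is needed, because the fluctuation of the threshold is read off from the equation stating that $h_n$ observations are retained.

Theorems 1 and 3 serve this goal and differ from their namesakes in Čížek (2001). His Theorem 1 states a sharper remainder on $n^{-1/2}$-neighborhoods, and his Theorem 3 does not include the condition $C_\lambda\ne0$. Neither refinement is claimed here, and neither is needed for Theorem 4.

## A Proofs of lemmas

*Proof of Lemma 1:* By H3, $\max_{i\le n}W_i=O_p(n^{1/4})$. So there is $K$ such that $p_n=P(W>Kn^{1/4})$ satisfies $\frac12\le(1-p_n)^n\le e^{-np_n}$ for all large $n$. Hence $p_n\le1/n$, that is, $P(W>y)=O(y^{-4})$ as $y\to\infty$. □

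*Proof of Lemma 2:* Fix $\eta>0$. When $\beta_n\in U$, we have $|r_i(\beta_n)-\varepsilon_i|\le W_i\|\beta_n-\beta^0\|$. The fraction of indices with $|r_i(\beta_n)-\varepsilon_i|>\eta$ is therefore at most $\eta^{-1}\|\beta_n-\beta^0\|\,\mathbb P_n[W]=o_p(1)$. By the law of large numbers,
$$\mathbb P_n[I(|r(\beta_n)|\le q-2\eta)]\le P(|\varepsilon|\le q-\eta)+o_p(1),$$
$$\mathbb P_n[I(|r(\beta_n)|\le q+2\eta)]\ge P(|\varepsilon|\le q+\eta)+o_p(1).$$
By NC5, the first probability is below $\lambda$ and the second is above it. So the $k_n$th smallest $|r_i(\beta_n)|$ is within $2\eta$ of $q$ with probability tending to one. □

*Proof of Lemma 3:* For $\lambda=1$, D2 says that $\mathsf E\,\varepsilon=0$. Let $\lambda<1$, and let $E_n$ be the event that $|\varepsilon_1|$ is among the $h_n$ smallest of $|\varepsilon_1|,\dots,|\varepsilon_n|$. D2 says that $\mathsf E[\varepsilon_1I(E_n)]=0$. By Lemma 2, $I(E_n)\to v_1$ in probability, so dominated convergence gives $\mathsf E[v\varepsilon]=0$. By NC5, $f(q)+f(-q)>0$.

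Since $\lambda<1$, there are infinitely many $n$ with $h_{n-1}=h_n$. Consider only these $n$, and write $m=h_n$. Then $E_n\subset E_{n-1}$. Up to a null set, $E_{n-1}\setminus E_n$ occurs exactly when $|\varepsilon_1|$ exceeds $|\varepsilon_n|$ and exceeds precisely $m-1$ of $|\varepsilon_2|,\dots,|\varepsilon_{n-1}|$. Subtracting D2 for $n$ from D2 for $n-1$ and conditioning on $\varepsilon_1$, we obtain
$$\mathsf E\big[\varepsilon\,G(\varepsilon^2)^m\{1-G(\varepsilon^2)\}^{n-m-1}\big]=0.$$
Let $\xi_n$ be the $(m+1)$th smallest of $|\varepsilon_1|,\dots,|\varepsilon_n|$. Its density with respect to the law of $|\varepsilon|$ is proportional to $G(s^2)^m\{1-G(s^2)\}^{n-m-1}$. Thus
$$\mathsf E\,\kappa(\xi_n)=0,\qquad\text{where}\quad\kappa(s)=\mathsf E\big(\varepsilon\,\big|\,|\varepsilon|=s\big)=s\,\frac{f(s)-f(-s)}{f(s)+f(-s)}.\tag{11}$$
Now $\xi_n\to q$ in probability by Lemma 2, and $\kappa$ is continuous at $q$. The variables $\kappa(\xi_n)$ are bounded in $L^2$, because $\kappa(\xi_n)^2\le\xi_n^2\le(n-m)^{-1}\sum_{i\le n}\varepsilon_i^2$. Passing to the limit in (11) gives $\kappa(q)=0$, that is, $f(q)=f(-q)$. □

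***Remark* 4** *Suppose that the support of $F$ is an interval and that $f$ may jump at its end points. Then $\pm q$ cannot be an end point. Say $-q$ were the left one. By NC5, $q$ would be interior. We would have $\kappa(s)=s$ just above $q$, and $\liminf_{s\uparrow q}\kappa(s)>-q$ because $f(q)>0$ and $f\le M_f$. Also, $P(\xi_n>q)\to\frac12$ by the central limit theorem for binomial variables. Hence $\liminf\mathsf E\,\kappa(\xi_n)>0$. This contradicts (11), which was derived without continuity of $f$. The right end point is symmetric.*

*Proof of Lemma 4:* *1. A fixed direction.* Let $b=b(x)$ satisfy $|b|\le3W^2$. For nonrandom $\delta>0$, put
$$T_n(\delta,b)=\delta^{-1}\,\mathbb P_n\big[a\{I(\varepsilon\le c+\delta b)-I(\varepsilon\le c)\}\big].$$
By independence of $x$ and $\varepsilon$, its mean is $\mathsf E[a\{F(c+\delta b)-F(c)\}/\delta]$. This does not depend on $n$, and it tends to $f(c)\mathsf E[ab]$ as $\delta\to0$ by dominated convergence, with majorant $3M_fW^3$. Using $\min(1,y)\le\sqrt y$, we also have
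$$\mathsf{var}\,T_n(\delta,b)\le\frac{\mathsf E[W^2\min(1,3M_f\delta W^2)]}{n\delta^2}\le\frac{\sqrt{3M_f}\;\mathsf EW^3}{n\,\delta^{3/2}}.$$
Summed over all integer powers of two $\delta\ge n^{-1/2}$, these bounds form a geometric series with sum $O(n^{-1/4})$. By Chebyshev's inequality, the supremum of $|T_n(\delta,b)-\mathsf ET_n(\delta,b)|$ over those $\delta$ is $o_p(1)$. We may therefore substitute the random $\delta_n$:
$$T_n(\delta_n,b)=f(c)\,\mathsf E[ab]+o_p(1).\tag{12}$$

*2. A random direction.* By splitting $a$ into its positive and negative parts, we may assume $a\ge0$. Fix $\eta\in(0,1)$ and a finite subset of the closed unit ball of $\mathbb R^{p+1}$ that comes within $\eta$ of every point of the ball. For $\tau$ in this set, put
$$b_\tau^\pm=\ell^T\tau\pm2\eta W^2,$$
so that $|b_\tau^\pm|\le3W^2$. Let $\tau_n$ be the first point of the set within $\eta$ of $\theta_n/\delta_n$. Since $W\ge1$, on the event $\delta_n<\eta$ we have
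$$\delta_nb^-_{\tau_n}<\ell^T\theta_n-\delta_n^2W^2,\qquad\ell^T\theta_n+\delta_n^2W^2<\delta_nb^+_{\tau_n}.$$
Hence, with probability tending to one,
$$T_n(\delta_n,b^-_{\tau_n})\le\delta_n^{-1}\,\mathbb P_n\big[a\{A-I(\varepsilon\le c)\}\big]\le T_n(\delta_n,b^+_{\tau_n}).$$
Apply (12) to the finitely many functions $b^\pm_\tau$. Both outer terms then differ from $f(c)\mathsf E[a\ell]^T\theta_n/\delta_n$ by at most $3\eta M_f\mathsf EW^3+o_p(1)$. Since $\eta$ is arbitrary, the lemma follows. □

## References

[1] Berenguer-Rico, V., Johansen, S., Nielsen, B. (2019): The analysis of marked and weighted empirical processes of estimated residuals, *CREATES Research Paper* 2019-6.

[2] Bickel, P. J. (1975): One-step Huber estimates in the linear model, *Journal of the American Statistical Association*, Vol. 70, pp. 428–434.

[3] Butler, R. W. (1982): Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule, *Annals of Statistics*, Vol. 10, pp. 197–204.

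[4] Cator, E. A., Lopuhaä, H. P. (2012): Central limit theorem and influence function for the MCD estimators at general multivariate distributions, *Bernoulli*, Vol. 18, pp. 520–551.

[5] Chen, Y., Stromberg, A., Zhou, M. (1997): The least trimmed squares estimate in nonlinear regression, *Technical Report, University of Kentucky*.

[6] Čížek, P. (2001): Robust estimation in nonlinear regression models, *SFB 373 Discussion Paper* 2001,25, Humboldt University Berlin.

[7] ——— (2006): Least trimmed squares in nonlinear regression under dependence, *Journal of Statistical Planning and Inference*, Vol. 136, pp. 3967–3988.

[8] ——— (2008): General trimmed estimation: robust approach to nonlinear and limited dependent variable models, *Econometric Theory*, Vol. 24, pp. 1500–1529.

[9] Huber, P. J. (1967): The behavior of maximum likelihood estimates under nonstandard conditions, *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, pp. 221–233.

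[10] Rockafellar, R. T., Uryasev, S. (2000): Optimization of conditional value-at-risk, *Journal of Risk*, Vol. 2, pp. 21–41.

[11] Rousseeuw, P. J. (1984): Least median of squares regression, *Journal of the American Statistical Association*, Vol. 79, pp. 871–880.

[12] ———, Van Driessen, K. (2006): Computing LTS regression for large data sets, *Data Mining and Knowledge Discovery*, Vol. 12, pp. 29–45.

[13] Víšek, J. Á. (2006): The least trimmed squares, Parts I–III, *Kybernetika*, Vol. 42, pp. 1–36, 181–202, 203–224.

[14] Wald, A. (1949): Note on the consistency of the maximum likelihood estimate, *Annals of Mathematical Statistics*, Vol. 20, pp. 595–601.

[15] Zuo, Y. (2023): Asymptotics for the least trimmed squares estimator, arXiv:2210.06460, version dated 31 October 2023.
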